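# What does transparency cost? Sharp heavy-traffic laws for posted shipment fees

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A fulfillment center can protect its shipping deadline with express fees that react to its backlog, or with a transparent schedule that depends only on the time of day. We ask how much profit transparency costs and how many fee levels a good schedule needs.

**Methodology/results:** We analyze the model of Mohring, Drent, Adan and van Jaarsveld, with stationary Poisson demand, i.i.d. finite-variance capacity and $T$ periods per cycle, as the utilization $1-\varepsilon$ tends to one. For every bounded regular valuation distribution, and $T$ above an explicit multiple of $\varepsilon^{-2}\log(1/\varepsilon)$, we determine the price of transparency to first order, up to a bounded term. For uniform valuations we give closed forms whenever $\varepsilon T\to\infty$, and three regimes emerge. In the critical regime with $\varepsilon\asymp T^{-1/2}$, the smallest loss per cycle has order $(T\log^{2k-2}T)^{1/(2k+1)}$ with a fixed number $k$ of fees and a cutoff. It has order $\log^2T$ with an arbitrary transparent schedule, and $\log T$ with backlog-dependent fees.

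**Managerial implications:** In a busy center with long cycles, a flat fee suffices if the revenue-maximizing fee already sends a fixed share of customers to next-day shipment. In the critical regime, a graded schedule recovers almost all of the benefit of dynamic pricing. Logarithmically many levels are then necessary and sufficient to match the best transparent loss up to a constant factor.

## 1. Introduction

A retailer that promises same-day shipment must finish its express orders before the carrier leaves. Raising the express fee helps, because it moves some customers to next-day shipment. A fee that follows the backlog can do this exactly when needed, but customers cannot predict it.

Mohring et al. (2023) therefore propose *transparent* policies, whose fees depend only on the time left until the deadline. They show that optimal transparent fees can be taken to increase over the cycle, compute them by supermodular maximization, and find numerically that two fee levels perform well. All of their comparisons are among transparent policies. A firm deciding whether to give up dynamic pricing needs answers to three further questions:

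1. Price of transparency: How much profit is lost by ignoring the backlog?
2. Fee schedule: How fast should the fee rise as the deadline approaches?
3. Fee levels: What does each additional level gain?

We answer these questions in heavy traffic. The *loss* of a policy is its forgone revenue plus its lateness penalties per cycle. The *price of transparency* is the difference between the smallest transparent loss and the smallest loss over all nonanticipating policies. For long cycles and any bounded regular valuation distribution, a one-dimensional minimization gives the smallest transparent loss to first order, up to a bounded term. This loss is at most $O(\log(1/\varepsilon))$ times one plus the dynamic optimum, and the logarithm cannot be improved.

The richest behavior occurs in the *critical regime*, where diverting a small share $q$ of customers costs order $q^2$. With uniform valuations and express fees, this is a boundary case. When express shipment is the default and customers are paid to wait, or when the objective is welfare, it is the usual case. Under square-root safety capacity, $\varepsilon\asymp T^{-1/2}$, we obtain the following orders in this regime, each with matching upper and lower bounds.

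| Policy class | Smallest loss per cycle |
|---|---|
| Revenue-maximizing flat fee | $T^{1/2}$ |
| One fee and a cutoff | $T^{1/3}$ |
| Two fees and a cutoff | $(T\log^2T)^{1/5}$ |
| $k$ fees and a cutoff, $k$ fixed | $(T\log^{2k-2}T)^{1/(2k+1)}$ |
| All transparent policies | $\log^2T$ |
| All backlog-dependent policies | $\log T$ |

Thus the clock alone reduces a polynomial loss to a polylogarithmic one. Observing the backlog removes one more logarithm.

Our method describes a policy by how many customers it diverts above each valuation threshold. Forgone revenue is linear in this profile, and backorders obey nearly matching exponential bounds in it. At each threshold, a dynamic policy must divert roughly the *mean* of a stationary queue, whereas a transparent policy must divert a high *quantile* of it.

We review earlier work in §2, set up the model in §3, state the results in §4, and conclude in §5.

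## 2. Literature review

### 2.1. Pricing in queueing systems

Kim and Randhawa (2018) show that dynamic pricing reduces the loss in a queue of market size $n$ from order $n^{1/2}$ to order $n^{1/3}$, and that two prices obtain most of this gain. Qu and Varma (2026) give matching bounds for general state-dependent arrival rates. Balseiro et al. (2025) analyze two-price policies for reusable resources, and Bergquist and Elmachtoub (2026) prove nonasymptotic guarantees for one price with an occupancy threshold. In these papers, price changes and thresholds are triggered by the state. Our fee levels are triggered by the clock, and congestion is charged only at a deadline.

### 2.2. Time-dependent prices and deadlines

The closest work is Mohring et al. (2023), from whom we take the model and the classes of one- and two-level policies. They also change variables, from fees to cumulative demand over time. Our profile is indexed by valuation instead, and our proofs do not use their structural results.

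Chawla et al. (2017) study posted time-of-use prices for jobs with service windows. For a fixed inventory, Gallego and van Ryzin (1994) bound the loss of a fixed price by the square root of the market size, and Jasin (2014) obtains logarithmic loss by correcting past demand fluctuations. Our dynamic benchmark policy borrows this correction idea.

### 2.3. Random walks and their majorants

We use the backlog representation of Loynes (1962) and adapt the martingale and overshoot bounds of Kingman (1970) and Ross (1974) to time-dependent arrival rates. Writing revenue in terms of marginal revenue follows Myerson (1981) and Bulow and Roberts (1989). Our geometric grids of levels resemble those in batched bandits (Perchet et al. 2016).

Lifshits and Nikitin (2023) show that the least quadratic energy of a function lying above a Brownian path grows logarithmically. Nikitin (2025) treats more general energies and finds the quadratic case to be critical. Their functions may depend on the path, so their results parallel our dynamic benchmark. A transparent schedule must be fixed before the path is drawn.

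## 3. Model

### 3.1. Problem description

**Order fulfillment process.** Time is divided into cycles of $T$ periods, each ending at a deadline. The numbers of customers per period are i.i.d. Poisson with mean $\lambda$. Processing capacities are i.i.d. copies of a nonnegative integer random variable $K$, independent of demand, with mean $\mu>\lambda$ and finite variance.

Express orders are due at the coming deadline and regular orders at the following one. Orders that are overdue or due at the coming deadline are *urgent*. They have priority, and spare capacity goes to regular orders. Within a cycle, a period with $E$ express orders and capacity $K$ takes the urgent backlog from $X$ to $(X+E-K)^+$.

The urgent backlog $B$ left at the deadline costs $\beta>0$ per order, and then all open orders become urgent. Each cycle therefore starts with the total backlog, which fees do not affect. We take that backlog to be in steady state and study one cycle.

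**Customer choice.** Customers have independent express valuations $U$, with a continuous, strictly increasing distribution function $F$ on a bounded interval $[U_{\min},U_{\max}]\subset[0,\infty)$. We call $F(U)$ the customer's *rank*. The fee $F^{-1}(q)$ diverts the customers of rank at most $q$ to regular shipment, and earns
$$r(q)=(1-q)F^{-1}(q)$$
per arriving customer. We use the *share* $q$ as the decision variable. A cutoff corresponds to $q=1$.

**Assumption 1 (Regularity).** The function $r$ is continuous and concave on $[0,1]$, its slope at $1$ is finite, and its largest maximizer $q^\circ$ is below $1$.

For fee revenue, only concavity is a restriction. The proofs use nothing else about $r$. They therefore also cover a discount for accepting regular shipment, $r(q)=-qF^{-1}(q)$, when this function is concave, and welfare, $r(q)=\int_q^1F^{-1}$.

**Shipment policies.** We number periods backward, so $s=1$ is the last period before the deadline. An *opaque* policy may base the share $q_s$ on everything that happened before period $s$. A *transparent* policy is a deterministic vector $(q_1,\dots,q_T)$. A *$k$-level* policy is a transparent policy with at most $k$ distinct shares below $1$, so a cutoff does not count as a level.

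### 3.2. Performance measures

**Backorders.** Let $E_s$ count the customers in period $s$ with rank above $q_s$, and let $K_s$ be that period's capacity. Set $q_s=0$ for $s>T$, since all orders from earlier cycles are urgent. Unrolling the backlog recursion gives
$$B=\sup_{n\ge0}\sum_{s=1}^n(E_s-K_s).\tag{1}$$

**Loss.** The expected profit of a policy $\pi$ is $\lambda Tr(q^\circ)-L(\pi)$, where
$$L(\pi)=\lambda\,\mathbb E\sum_{s=1}^T\big(r(q^\circ)-r(q_s)\big)+\beta\,\mathbb EB.\tag{2}$$
Let $L^{\rm op}\le L^{\rm tr}\le L_k$ be the infimal losses of opaque, transparent and $k$-level policies. The last two are attained, by compactness. The price of transparency is
$$\mathrm{PoT}=L^{\rm tr}-L^{\rm op}.$$

**Heavy traffic.** We fix $r$, $\beta$ and the law of $K$, put $\lambda=(1-\varepsilon)\mu$, and let $\varepsilon\downarrow0$, with $T$ depending on $\varepsilon$. Write
$$\ell=\log\frac1\varepsilon,\qquad a=\frac{\mu+\operatorname{Var}K}{2\mu},\qquad m(b)=\frac a{\varepsilon+b},\qquad \log_+x=\max(\log x,0).$$
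Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the fixed data. Subscripts indicate further dependence.

## 4. Structural properties of the price of transparency

Proofs are given in the Appendix.

Let $g(q)=r(q^\circ)-r(\max\{q,q^\circ\})$, which is convex and nondecreasing. Put $v_0=g'(0+)$ and $\bar v=\max\{\beta,g'(1-)\}$. Let $\Phi(v)$ be the Lebesgue measure of $\{q\in[0,1]:g'(q)\le v\}$. This is the share of customers whose marginal revenue is at most $v$, and
$$g(q)=\int_0^{\bar v}(q-\Phi(v))^+\,dv.$$

**Definition 1 (Diversion profile).** The *diversion profile* of a policy is
$$A(b)=\lambda\,\mathbb E\sum_{s=1}^T(q_s-b)^+,\qquad 0\le b\le1.$$
It is the expected number of diverted customers with rank above $b$.

By (2),
$$L(\pi)\ \ge\ \lambda\,\mathbb E\sum_{s=1}^Tg(q_s)+\beta\,\mathbb EB\ =\ \int_0^{\bar v}A(\Phi(v))\,dv+\beta\,\mathbb EB,\tag{3}$$
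with equality if all shares are at least $q^\circ$. Replacing a transparent policy's shares by $\max\{q_s,q^\circ\}$ does not increase the right side. Hence that side, evaluated at any transparent policy, is an upper bound on $L^{\rm tr}$.

The profile also controls backorders. For $b<1$, let $M_b$ be the supremum in (1) when $q_s=b$ for *all* $s\ge1$. Let $\theta_b$ be the positive root of
$$\lambda(1-b)(e^\theta-1)+\log\mathbb Ee^{-\theta K}=0.\tag{4}$$
Put $\gamma_b=e^{\theta_b}-1$ and $\underline m(b)=\gamma_b^{-1}\exp(-\mu\theta_be^{\theta_b})$. Both $1/\gamma_b$ and $\underline m(b)$ are asymptotic to $m(b)$ as $\varepsilon+b\to0$, by Lemma 1 in the Appendix.

**Proposition 1 (Backorders and diversion).** Let $0\le b<1$. The following hold for every $T$ and every $0<\lambda<\mu$.

1. $\mathbb P(M_b\ge u)\le e^{-\theta_bu}$ for all real $u$, and $\underline m(b)\le\mathbb EM_b\le1/\gamma_b$.
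2. Every opaque policy satisfies $A(b)+\mathbb EB\ge\mathbb EM_b$.
3. Every transparent policy satisfies $\mathbb EB\ge\underline m(b)e^{-\gamma_bA(b)}$.
4. A transparent policy with $1>q_1\ge\dots\ge q_T$ satisfies
$$\mathbb EB\le\sum_{x\in\{q_1,\dots,q_T,0\}}\gamma_x^{-1}e^{-\gamma_xA(x)},$$
where each distinct share is counted once.

Part (2) requires an opaque policy with few backorders to divert about $m(b)$ customers above rank $b$. Part (3) requires a transparent policy with $z$ expected backorders to divert about
$$Q_z(b)=m(b)\log_+\frac{m(b)}z.$$
Substituting these requirements into (3) suggests the quantities
$$I=\int_0^\beta m(\Phi(v))\,dv,\qquad \Psi(z)=\int_0^{\bar v}Q_z(\Phi(v))\,dv,\qquad J=\min_{z>0}\{\beta z+\Psi(z)\}.\tag{5}$$

### 4.1. Three regimes

**Definition 2 (Regimes).** An instance is

- *selective* if $q^\circ>0$ and $g(q^\circ+x)\asymp x^2$ on $[0,1-q^\circ]$;
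- *critical* if $g(q)\sim\kappa q^2/2$ as $q\downarrow0$, for some $\kappa>0$;
- *saturated* if $v_0>0$.

For fee revenue with uniform valuations and $\Delta=U_{\max}-U_{\min}$,
$$g(q)=v_0q+\Delta\big((q-q^\circ)^+\big)^2,\qquad q^\circ=\frac{(U_{\max}-2U_{\min})^+}{2\Delta},\qquad v_0=(2U_{\min}-U_{\max})^+.$$
The three regimes are then $U_{\max}>2U_{\min}$, $U_{\max}=2U_{\min}$ with $\kappa=2\Delta$, and $U_{\max}<2U_{\min}$. They thus cover all nondegenerate valuation ranges in Mohring et al. (2023). The discount and welfare objectives are critical whenever $U_{\min}=0$ and $0<F'(0+)<\infty$.

The backlog carried into a cycle has mean about $a/\varepsilon$. The next theorem requires only that this be a vanishing fraction of the cycle's capacity.

**Theorem 1 (Price of transparency).** Suppose that Assumption 1 holds, $\varepsilon\to0$ and $\varepsilon T\to\infty$.

1. In the selective regime, both $L^{\rm tr}$ and $\mathrm{PoT}$ equal
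$$(1+o(1))\,\frac{\beta a}\varepsilon\,e^{-\gamma_0\lambda q^\circ T}+O(1).$$
The loss of the constant share $q^\circ$ has the same form.

2. In the critical regime, $c\ell\le L^{\rm op}\le C\big(\ell+1/(\varepsilon^2T)\big)$, and
$$\mathrm{PoT}\sim L^{\rm tr}\sim\frac{\kappa a}2\log^2\frac1\varepsilon+\frac{\kappa a^2}{2\mu}\,\frac{\log^2(\varepsilon T)}{\varepsilon^2T}.$$

3. In the saturated regime, $\mathrm{PoT}=0$ if $v_0\ge\beta$. If $v_0<\beta$, then
$$L^{\rm op}\sim\frac{v_0a}\varepsilon,\qquad \mathrm{PoT}\sim\frac{v_0a}\varepsilon\log\frac\beta{v_0},\qquad L_2\sim L^{\rm tr}.$$

Since $\gamma_0\lambda\sim\mu\varepsilon/a$, part (1) gives a sharp threshold. The price of transparency is bounded if $\liminf\varepsilon T/\ell>a/(\mu q^\circ)$, and it diverges if $\limsup\varepsilon T/\ell<a/(\mu q^\circ)$.

In part (2), the first term pays for fluctuations within the cycle and the second for not observing the opening backlog. As an informal guide, the schedule in the proof diverts a share of about $\sqrt{a\log s/(2\mu s)}$ with $s$ periods left, for large $s$ well below $\varepsilon^{-2}$. It also maintains a small minimum share throughout the cycle.

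### 4.2. Multi-level shipment policies

One level in the selective regime, and two in the saturated regime, attain $L^{\rm tr}$ to the precision of Theorem 1. In the critical regime, no fixed number of levels does.

**Theorem 2 (Value of fee levels).** Consider a critical instance satisfying Assumption 1. Let $\varepsilon\to0$ with $T\ge c_0\varepsilon^{-2}$ for a fixed $c_0>0$. Uniformly over integers $1\le k\le\ell$,
$$L_k\asymp H_k:=\min_{0\le b\le1}\Big\{Tb^2+k\ell\big((\varepsilon+b)\ell\big)^{-1/k}\Big\}.$$
In particular:

1. For fixed $k$,
$$L_k\asymp\min\Big\{(\ell^{k-1}/\varepsilon)^{1/k},\ (T\ell^{2k-2})^{1/(2k+1)}\Big\}.$$
2. $L_k=O(L^{\rm tr})$ if and only if $k=\Omega(\ell)$.

Theorems 1 and 2 and Proposition 1(1) give the table in §1. All these losses are $o(T)$, so two levels remain close to optimal as a percentage of fee revenue. The theorem measures how well they manage the deadline, and by that measure every added level improves the exponent.

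### 4.3. General valuation distributions

For long cycles, no assumption on the local shape of $g$ is needed.

**Theorem 3 (General law).** Suppose that Assumption 1 holds, $\varepsilon\to0$ and $T\ge2a\ell/(\mu\varepsilon^2)$. With $I$ and $J$ as in (5):

1. $L^{\rm tr}=(1+o(1))J+O(1)$.
2. $1+L^{\rm op}\asymp I$.
3. $L^{\rm tr}\le C\ell\,(1+L^{\rm op})$.
4. If $v_0=0$, then $\mathrm{PoT}=(1+o(1))J+O(1)$. If $v_0>0$, then $\mathrm{PoT}$ is given by Theorem 1(3).

To this precision, choosing $T$ fees reduces to choosing one number, the tolerated expected backorders $z$. The critical regime shows that the factor $\ell$ in part (3) is necessary.

## 5. Concluding remarks

In heavy traffic, the cost of transparency depends on the customers who are cheapest to divert. If a fixed share chooses regular shipment at the revenue-maximizing fee, the cost is bounded for long cycles. If every diversion forgoes a margin of at least $v_0\in(0,\beta)$, and the cheapest forgo $v_0$, the cost has the order of the backlog. In the critical regime with long cycles it is a squared logarithm, provided that the schedule has enough levels.

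These results are asymptotic and assume stationary demand and capacity. They do not give the exact gap for short cycles, such as the eight-period instances of Mohring et al. (2023), although Proposition 1 holds there too. Intraday demand patterns and the leading constant of $L^{\rm op}$ in the critical regime are not treated here.

## Appendix: Proofs

Sections A.1–A.3 establish general bounds, and A.4 derives the theorems. Except in Proposition 1, $\varepsilon$ is taken sufficiently small.

### A.1. Backorders and the diversion profile

**Lemma 1 (Adjustment coefficient).** Equation (4) has a unique positive root, which increases in $b$. Moreover, $\gamma_bm(b)\to1$ as $\varepsilon+b\to0$, and $\gamma_b\asymp\varepsilon+b$ uniformly for $\varepsilon,b\le1/2$.

*Proof.* Equation (4) reads $\Lambda(\theta)=\mu(1-\varepsilon)(1-b)$, where
$$\Lambda(\theta)=\frac{-\log\mathbb Ee^{-\theta K}}{e^\theta-1}.$$
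The numerator is concave, the denominator is strictly convex, and both vanish at zero. Hence $\Lambda$ decreases strictly and continuously from $\mu$ to $0$. Finite variance gives $\Lambda(\theta)=\mu(1-a\theta+o(\theta))$. Inverting $\Lambda$ proves the claims. ∎

*Proof of Proposition 1.* For a transparent policy, put $p_s=\max\{q_s,b\}$ for all $s\ge1$. Let $S_n$ be the partial sums in (1) under the shares $p_s$, with the same customers and capacities, so that $B\ge\sup_nS_n$. Write $\theta=\theta_b$ and $\gamma=\gamma_b$. By (4), $\mathbb Ee^{\theta(S_s-S_{s-1})}=e^{-\gamma\lambda(p_s-b)}$. Thus
$$W_n=\exp\Big(\theta S_n+\gamma\lambda\sum_{s\le n}(p_s-b)\Big)$$
is a nonnegative martingale with mean one.

*Part (3):* Let $\tilde{\mathbb P}$ have density $W_n$ on the first $n$ periods. Under $\tilde{\mathbb P}$, express counts and capacities remain independent, and the counts are Poisson with means at most $\mu e^\theta$. For $s>T$ the increments are i.i.d. with positive mean, because the left side of (4) is strictly convex and vanishes at $0$ and $\theta$. So for each integer $u\ge1$, the time $\tau=\min\{n:S_n\ge u\}$ is $\tilde{\mathbb P}$-a.s. finite.

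If $N$ is Poisson with mean $x$ and $j\ge1$, then
$$\mathbb E[N;N\ge j]=x\,\mathbb P(N\ge j)+j\,\mathbb P(N=j),$$
so $\mathbb E[N-j\mid N\ge j]\le x$. Conditioning on $\tau=n$, $S_{n-1}$ and $K_n$ therefore gives $\tilde{\mathbb E}[S_\tau-u]\le\mu e^\theta$. By Jensen's inequality,
$$\mathbb P\big(\sup_nS_n\ge u\big)=\tilde{\mathbb E}W_\tau^{-1}\ge\exp\big(-\theta u-\mu\theta e^\theta-\gamma A(b)\big).$$
Sum over $u\ge1$, using $\sum_{u\ge1}e^{-\theta u}=1/\gamma$.

*Part (1):* Take $q\equiv0$, so that $\sup_nS_n=M_b$ and $A(b)=0$. The preceding argument gives the lower bound. The maximal inequality for $W_n$ gives the tail bound, and summing it gives $\mathbb EM_b\le1/\gamma$.

*Part (4):* Let $b$ be one of the listed shares and suppose $q_n=b$. By monotonicity, $S_n$ is the policy's own partial sum and $W_n=e^{\theta S_n+\gamma A(b)}$. The probability that $S_n\ge u$ for some such $n$ is thus at most $e^{-\theta u-\gamma A(b)}$. Every $q_n$ with $n\ge1$ is a listed share. Summing over the shares and over $u\ge1$ proves the claim.

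*Part (2):* Let $N_b$ count the diverted customers with rank above $b$. By (1), $B+N_b\ge M_b$ on every path. The customers of period $s$ are independent of $q_s$, so $\mathbb EN_b=A(b)$. ∎

### A.2. Bounds for transparent policies

Fix $\eta\in(0,1/10]$. By Lemma 1, there is a constant $w_\eta\ge2a$, which we may enlarge, such that
$$(1-\eta)m(b)\le\underline m(b)\le1/\gamma_b\le(1+\eta)m(b)\qquad\text{whenever }m(b)\ge w_\eta.\tag{6}$$

**Lemma 2 (Necessary diversion).** For any $T$ and any transparent policy, put $z=\mathbb EB/(1-\eta)+w_\eta$. Then $A\ge(1-\eta)Q_z$. Consequently, $L^{\rm tr}\ge(1-\eta)J-\beta w_\eta$.

*Proof.* If $m(b)\le z$, then $Q_z(b)=0$. Otherwise, Proposition 1(3) and (6) give $\gamma_bA(b)\ge\log(m(b)/z)$ and $1/\gamma_b\ge(1-\eta)m(b)$. Substituting into (3) gives the second claim. ∎

One schedule nearly meets this requirement at all ranks at once.

**Lemma 3 (Fee ladder).** For every $w\ge w_\eta$ there is a nonincreasing sequence $(q^w_s)_{s\ge1}$ in $[0,1/2]$ that vanishes for $s>2a\ell/(\mu\varepsilon^2)$ and whose profile $A^w(b)=\lambda\sum_{s\ge1}(q_s^w-b)^+$ satisfies the following.

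1. $A^w\le(1+4\eta)Q_{w/2}+\mu$.
2. The quantity $\gamma_b^{-1}e^{-\gamma_bA^w(b)}$ is at most $2w$ whenever $m(b)\ge w$. Its sum over the distinct values $b$ of the sequence, including $0$, is at most $C_\eta w$.

*Proof.* If $w\ge m(0)$, the zero sequence works by (6). Otherwise, let $n$ be the first integer with $w(1+\eta)^n\ge m(0)$. Define $b_0>\dots>b_n=0$ by $m(b_j)=w(1+\eta)^j$ for $j<n$. Then $b_0\le a/w\le1/2$.

The function $Q_w$ is convex and nonincreasing, and vanishes on $[b_0,1]$. Let $\tilde A$ interpolate $(1+2\eta)Q_w$ linearly on this grid, with $\tilde A=0$ on $[b_0,1]$. Let $s_j$ be the absolute slope of $\tilde A$ on $(b_{j+1},b_j)$, divided by $\lambda$ and rounded up. By convexity, $s_j$ is nondecreasing in $j$.

With $s_{-1}=0$, set $q^w_s=b_j$ for $s_{j-1}<s\le s_j$, and $q^w_s=0$ for $s>s_{n-1}$. The number of periods with a positive share is at most
$$1+\frac{(1+2\eta)|Q_w'(0)|}\lambda\le1+\frac{(1+2\eta)a(1+\ell)}{\lambda\varepsilon^2}\le\frac{2a\ell}{\mu\varepsilon^2}.$$
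Since $A^w(b)=\lambda\int_b^1\#\{s:q_s^w>x\}\,dx$, we have
$$(1+2\eta)Q_w\le\tilde A\le A^w\le\tilde A+\lambda.$$

*Part (1):* For $b\in[b_{j+1},b_j]$ we have $m(b_{j+1})\le(1+\eta)m(b)$. Hence
$$\tilde A(b)\le(1+2\eta)Q_w(b_{j+1})\le(1+2\eta)(1+\eta)Q_{w/2}(b).$$

*Part (2):* If $m(b)\ge w$, then (6) and $A^w\ge(1+2\eta)Q_w$ give
$$\gamma_b^{-1}e^{-\gamma_bA^w(b)}\le(1+\eta)\,w\,\big(w/m(b)\big)^{\eta/(1+\eta)}.$$
This bound is at most $2w$ and decreases geometrically along $b_0,\dots,b_{n-1}$. ∎

### A.3. Bounds for opaque policies

Consider a block of $n$ periods with a constant share $q$ chosen at its start. Define its *fluctuation* $Y$ as the maximum, over $0\le i\le n$, of the sum of $E_s-K_s-(\lambda(1-q)-\mu)$ over the last $i$ periods of the block. If the urgent backlog is $X$ before the block and $X'$ after it, then
$$X'\le(X-\lambda qn)^++Y,\qquad \mathbb P(Y\ge u\mid\text{past})\le Ce^{-u/\sqrt n}.\tag{7}$$
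The first bound follows by unrolling the recursion, since $\lambda(1-q)-\mu\le-\lambda q$.

For the second, the summands are conditionally i.i.d. and centered. Because $K\ge0$, we have $\mathbb Ee^{-\theta(K-\mu)}\le e^{\theta^2\mathbb EK^2/2}$. Their moment generating function is therefore at most $e^{C\theta^2}$ on $[0,1]$, and Doob's inequality with $\theta=n^{-1/2}$ applies.

**Lemma 4 (Opaque loss).** For every $T$,
$$(1-\eta)I-\beta w_\eta\ \le\ L^{\rm op}\ \le\ C\int_0^{\bar v}\Big(m(\Phi(v))+\varepsilon^{-1}e^{-c\varepsilon T\Phi(v)}\Big)dv.$$

*Proof. Lower bound:* Proposition 1(1)–(2) and (6) give $A(b)+\mathbb EB\ge(1-\eta)m(b)-w_\eta$ for all $b\in[0,1]$. Put $b=\Phi(v)$, integrate over $(0,\beta)$, and use (3).

*Upper bound:* Let $h$ be the largest integer with $2^{h+1}-1\le\min\{T,\varepsilon^{-2}\}$. For $j=h,\dots,0$, let block $j$ consist of the periods $2^j\le s<2^{j+1}$, and let $Y_j$ be its fluctuation.

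Use the share $q^\circ$ before block $h$. Let $Y_{h+1}$ be the urgent backlog when that block starts. It is at most the total backlog, which has the law of $M_0$. In block $j$, use the share
$$\max\big\{q^\circ,\ \min\{1,\,Y_{j+1}/(\lambda2^j)\}\big\},$$
which depends only on the past. Induction with (7) gives
$$B\le Y_0+\sum_{j=0}^h(Y_{j+1}-\lambda2^j)^+.$$

Put $D(b)=\sum_{j=0}^h\mathbb E(Y_{j+1}-\lambda b2^j)^+$. Then $\mathbb EB\le C+D(1)$, and $A(b)\le D(b)$ for $b\ge q^\circ$. By (7) and Proposition 1(1),
$$D(b)\le C\sum_{j<h}2^{j/2}e^{-cb2^{j/2}}+C\varepsilon^{-1}e^{-c\varepsilon b2^h}\le Cm(b)+C\varepsilon^{-1}e^{-c\varepsilon Tb}.$$
Here we used that the sum is $O(\min\{1/\varepsilon,1/b\})$, that $2^h\asymp\min\{T,\varepsilon^{-2}\}$, and that $\varepsilon^{-1}e^{-cb/\varepsilon}=O(m(b))$.

The final bound is nonincreasing in $b$ and bounded away from zero. Since $q^\circ\le\Phi(v)\le1$, equality in (3) gives the claim. ∎

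### A.4. Proofs of the theorems

*Proof of Theorem 1.* In parts (1) and (3), let $n=\min\{T,\lceil\varepsilon^{-3/2}\rceil\}$. Then $\varepsilon n\to\infty$ and $\varepsilon^2n\to0$.

*Part (1):* Put $p=e^{-\gamma_0\lambda q^\circ T}$ and $z_0=p/\gamma_0\sim ap/\varepsilon$. By Proposition 1(4), the constant share $q^\circ$ has loss at most $\beta z_0+O(1)$.

For the lower bound on $L^{\rm tr}$ we may assume $z_0\ge1$. By Cauchy–Schwarz, the forgone revenue of a transparent policy is at least $cA(q^\circ)^2/T$. An optimal policy has loss $O(z_0)$, so
$$(\gamma_0A(q^\circ))^2\le C\varepsilon Tp\to0.$$
Since $A(0)\le\lambda q^\circ T+A(q^\circ)$, Proposition 1(3) gives $\mathbb EB\ge(1-o(1))z_0$.

It remains to show that $L^{\rm op}=o(z_0)+O(1)$. Use the share $q^\circ$ until $n$ periods remain. With $X$ the opening backlog, put
$$Z=X+\sum_{s=n+1}^T(E_s-K_s)-\lambda q^\circ n.$$
The variable $X$ has the law of $M_0$ and is independent of the sum. Proposition 1(1) and (4) give, for all real $u$,
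$$\mathbb P(Z\ge u)\le p\,e^{(\gamma_0-\theta_0)\lambda q^\circ n}e^{-\theta_0u}\le2pe^{-\theta_0u}.$$
In the last $n$ periods, use the share $\min\{1,q^\circ+Z^+/(\lambda n)\}$. The forgone revenue is at most $C\,\mathbb E(Z^+)^2/n\le Cp/(\varepsilon^2n)=o(z_0)$.

Let $Y$ be the fluctuation of this last block. In (1), the partial sums with fewer than $T$ terms are at most $M_{q^\circ}$. The supremum of the others is $X+\sum_{s\le T}(E_s-K_s)$. Hence, with $Z^-=\max\{-Z,0\}$,
$$B\le M_{q^\circ}+\big(Z-\lambda(1-q^\circ)n\big)^++(Y-Z^-)^+.$$
The first term has bounded mean. The second has mean $O(z_0e^{-c\varepsilon n})=o(z_0)$. By (7) and $\theta_0\sqrt n\to0$, the third has mean at most
$$C\sqrt n\,\mathbb Ee^{-Z^-/\sqrt n}=C\int_0^\infty\mathbb P(Z\ge-u)e^{-u/\sqrt n}\,du\le Cp\sqrt n=o(z_0).$$

*Part (2):* Convexity gives $g'(q)\sim\kappa q$. Thus $\Phi(v)\sim v/\kappa$ at zero, $\Phi(v)\asymp v$ on $(0,\bar v)$, and $I\asymp\ell$. Lemma 4 now gives both bounds on $L^{\rm op}$. Let $N_1$ and $N_2$ be the two terms of the claimed formula. Since $L^{\rm op}=o(N_1+N_2)$, it suffices to prove $L^{\rm tr}\sim N_1+N_2$.

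Using $\Phi(v)\sim v/\kappa$, enlarge $w_\eta$ so that every nonincreasing $f\ge0$ supported in $[0,2a/w_\eta]$ satisfies
$$(1-\eta)\kappa\int_0^1f\ \le\ \int_0^{\bar v}f(\Phi(v))\,dv\ \le\ (1+\eta)\kappa\int_0^1f.\tag{8}$$
For $z\ge a$, direct integration gives
$$\int_b^1Q_z(x)\,dx=\frac a2\log_+^2\frac{m(b)}z.\tag{9}$$

For the upper bound, take $w=w_\eta$ and $b_*=\log(\varepsilon T)/(\gamma_0\lambda T)$, which tends to zero. Use $q_s=\max\{q_s^w,b_*\}$ for $s\le T$. By monotonicity, every share $b$ that occurs in the cycle has $A(b)=A^w(b)$. Also $m(b_*)\ge w$ and $A(0)\ge\lambda Tb_*$. Proposition 1(4) and Lemma 3(2) give
$$\mathbb EB\le O_\eta(1)+\frac1{\gamma_0\varepsilon T}=o(N_1+N_2).$$
The forgone revenue is at most that of the full ladder plus $\lambda Tg(b_*)\sim N_2$. By Lemma 3(1), (8) and (9), the ladder forgoes at most $(1+O(\eta))N_1+O(1)$.

For the lower bound, take an optimal policy and the number $z$ from Lemma 2. The upper bound gives $z=O(N_1+N_2)$. Pass to a subsequence along which $\varepsilon^2T\to\alpha\in[0,\infty]$. The identity $\log(\varepsilon T)=\ell+\log(\varepsilon^2T)$ shows that $N_1/N_2\to\mu\alpha/a$.

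If $\alpha=\infty$, then $z=O(\ell^2)$. Lemma 2, (3), (8) and (9) bound the loss below by $(1-O(\eta))N_1$, which suffices.

If $\alpha<\infty$, then $m(0)/z\ge c\varepsilon T/\log^2(\varepsilon T)$. Lemma 2 gives
$$A(0)\ge A_0:=(1-2\eta)m(0)\log(\varepsilon T).$$
Since $A(b)\ge A(0)-\lambda Tb$, we have $A\ge f$, where
$$f(b)=\max\{A_0-\lambda Tb,\ (1-\eta)Q_z(b)\}.$$
Splitting its integral at $b'=A_0/(\lambda T)\to0$ yields
$$\int_0^1f\ge\frac{A_0^2}{2\lambda T}+(1-\eta)\frac a2\log_+^2\frac{m(b')}z.$$
The first term is $(1-O(\eta))N_2/\kappa$, which suffices by (8) when $\alpha=0$. When $0<\alpha<\infty$, we have $b'=O(\varepsilon\ell)$ and $z=O(\ell^2)$, so the second term is $(1-O(\eta))N_1/\kappa$. Apply (8) and let $\eta\downarrow0$.

*Part (3):* Here $q^\circ=0$, and $\Phi(v)=0$ for $v<v_0$. Put $v_1=\min\{v_0,\beta\}$. By (3), Proposition 1(2) and (5),
$$L^{\rm op}\ge v_1\mathbb EM_0,\qquad J\ge\min_z\{\beta z+v_1Q_z(0)\}=v_1\Big(1+\log\frac\beta{v_1}\Big)m(0).\tag{10}$$
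If $v_0\ge\beta$, the policy $q\equiv0$ has loss $\beta\,\mathbb EM_0$, so $\mathrm{PoT}=0$.

Suppose $v_0<\beta$. Use the share $b=m(0)\log(\beta/v_0)/(\lambda n)$ in the last $n$ periods and the share $0$ before. Then $b\to0$ and $b/\varepsilon\to\infty$. The forgone revenue is $(v_0+o(1))m(0)\log(\beta/v_0)$, and Proposition 1(4) gives
$$\mathbb EB\le\gamma_b^{-1}+\gamma_0^{-1}e^{-\gamma_0\lambda bn}=(v_0/\beta+o(1))m(0).$$
Together with Lemma 2 and (10), this proves
$$L_2\sim L^{\rm tr}\sim v_0\big(1+\log(\beta/v_0)\big)m(0).$$

For an opaque policy, use instead the share $\min\{1,X/(\lambda n)\}$ in the last $n$ periods. Here $X$ is the backlog at their start, which has the law of $M_0$. By (7), $\mathbb EB\le\mathbb E(X-\lambda n)^++C\sqrt n=o(1/\varepsilon)$.

For fixed $x\in(0,1)$, convexity gives $g(q)\le qg(x)/x+\bar v(q-x)^+$. The forgone revenue is thus at most
$$\frac{g(x)}x\,\mathbb EX+\bar v\,\mathbb E(X-\lambda xn)^+=\Big(\frac{g(x)}x+o(1)\Big)m(0).$$
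Letting $x\downarrow0$ and using (10) gives $L^{\rm op}\sim v_0m(0)$. ∎

*Proof of Theorem 2.* In the critical regime, $g(q)\asymp q^2$ on $[0,1]$. Theorem 1(2) and $T\ge c_0\varepsilon^{-2}$ give $L^{\rm tr}\asymp\ell^2$. Trying $b=T^{-1/3}$, $b=T^{-2/5}$ and $b=0$ shows that
$$H_k\le2\ell^2T^{1/3}\quad(k\ge1),\qquad H_k\le2\ell^2\min\{T^{1/5},\varepsilon^{-1/2}\}\quad(k\ge2).\tag{11}$$
The minimizer $b$ therefore satisfies $b=O(\ell\varepsilon^{2/3})$, so $\varepsilon+b\le\varepsilon^{1/2}$. It follows that
$$\ell^2/3\le k\ell e^{\ell/(3k)}\le H_k\le k\ell e^{\ell/k}.\tag{12}$$

*Upper bound:* Replace the minimizer $b$ by $\max\{b,C_1\ell/(\varepsilon T)\}$, where $C_1$ is a large constant. This adds $O(\ell^2)=O(H_k)$ to the objective and preserves $d:=\varepsilon+b\le\varepsilon^{1/2}$. Put
$$x=(d\ell)^{-1/k}\ge e^{1/3},\qquad d_j=dx^{k-j},\qquad b_j=d_j-\varepsilon\quad(1\le j\le k).$$
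Thus $d_1=1/(\ell x)$ and $b_k=b$. Moving backward from the deadline, use $b_j$ for $\lceil C_1\ell x/d_j^2\rceil$ periods, for $j=1,\dots,k-1$, and then use $b_k$. Stop at $s=T$.

If $b_{j+1}$ is used, then $A(b_{j+1})\ge\lambda C_1\ell(1-1/x)/d_{j+1}$. Also $A(0)\ge\lambda Tb\ge\lambda C_1\ell/\varepsilon$. For large $C_1$, Lemma 1 shows that every term in Proposition 1(4) is $O(1)$, except the term for $b_1$, which is $O(\ell x)$.

Each level $j<k$ forgoes revenue $O(\ell x)$, and the last forgoes $O(Tb^2)$. Hence $L_k=O(Tb^2+k\ell x)=O(H_k)$.

*Lower bound:* Take an optimal $k$-level policy. Its loss $L$ satisfies $c\ell^2\le L\le CH_k=o(T)$, so it uses some share below $1$. List these shares as $b_1\ge\dots\ge b_k$, with repetitions if necessary. Put $b_0=1$, $d_j=\varepsilon+b_j$ and $d=d_k$. Since $L\ge cTb_k^2$, it suffices to prove
$$L\ge ck\ell(d\ell)^{-1/k}.\tag{13}$$

Proposition 1(3), Lemma 1 and $\mathbb EB\le L/\beta$ give a constant $c_1>0$ such that
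$$A(b_j)\ge\frac{cu_j}{d_j},\qquad\text{where } u_j=\log_+\frac{c_1}{d_jL}.$$
For $b_j>1/2$ this holds because $u_j=0$. The $u_j$ are nondecreasing in $j$ and at most $\ell$.

We have $\lambda\sum_sq_s^2=2\int_0^1A$, and $A$ is nonnegative and affine on each $[b_j,b_{j-1}]$. Therefore
$$L\ge c\sum_{j=1}^kA(b_j)(b_{j-1}-b_j)\ge c\sum_{j=1}^ku_j\Big(\frac{d_{j-1}}{d_j}-1\Big).\tag{14}$$
If $u_1>0$, then $d_1<c_1/L$, so the first summand is at least $cu_1L$. Hence $u_1\le C$. For $k=1$, this is (13).

Let $k\ge2$. By (11) and $b_k\le C\sqrt{L/T}$,
$$dL\le\varepsilon L+CL^{3/2}T^{-1/2}\le C\ell^3\varepsilon^{2/5}.$$
Thus $V:=u_k-u_1\ge\ell/4$. Whenever $u_j>0$, we have $d_{j-1}/d_j\ge e^{u_j-u_{j-1}}$. Also $\sum_ju_j\le\ell^2\le CL$. With $n=k-1$ and $y_i=u_{i+1}-u_1$, inequality (14) therefore gives
$$L\ge c\sum_{i=1}^ny_ie^{y_i-y_{i-1}},\qquad y_0=0,\quad y_n=V.$$

Put $t=V/n\ge1/4$. Let $p\ge0$ be the last index with $y_p\le pt/2$, and put $n'=n-p\ge1$. For $i>p$ we have $y_i>(i/n)V/2$. The geometric mean of these $y_i$ is thus at least $(n!/n^n)^{1/n}V/2\ge V/(2e)$. Moreover, $V-y_p\ge t(n'+p/2)$. The arithmetic–geometric mean inequality yields
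$$\sum_{i>p}y_ie^{y_i-y_{i-1}}\ge\frac{n'V}{2e}\,e^{t+tp/(2n')}\ge\frac V{2e}\,e^t\Big(n'+\frac{tp}2\Big)\ge\frac{nVe^t}{16e}.$$
Since $e^V\ge c/(dL)$, we obtain $L\ge ck\ell(dL)^{-1/(k-1)}$. Solving for $L$ and using $k^{-1/k}\ge1/2$ proves (13).

Finally, claim (1) follows by balancing the two terms of $H_k$, using $(\varepsilon+b)^{-1/k}\asymp\min\{\varepsilon^{-1/k},b^{-1/k}\}$. Claim (2) follows from (12) and $L^{\rm tr}\asymp\ell^2$. ∎

*Proof of Theorem 3.* The quantity $J$ is nondecreasing as $\varepsilon\downarrow0$, so it is bounded or tends to infinity. In parts (1) and (4), it therefore suffices to bound the error by $O(\eta)J+O_\eta(1)$ for each $\eta$. Let $z^*$ be a minimizer in (5), and let $\omega(x)$ be the measure of $\{v\in(0,\bar v):\Phi(v)<x\}$. If $v_0=0$, then $\Phi(v)>0$ for every $v>0$, so $\omega(x)\to0$ as $x\downarrow0$.

*Part (1):* Lemma 2 gives the lower bound. If $v_0>0$, the upper bound follows from (10) and the transparent policies in the proof of Theorem 1(3).

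Let $v_0=0$. Put $R=2\max\{1,C_\eta\}$, with $C_\eta$ from Lemma 3. Treating the cases $m(b)\ge zR^{1/\eta}$ and $m(b)<zR^{1/\eta}$ separately gives
$$Q_{z/R}(b)\le(1+\eta)Q_z(b)+C'_\eta\,z\,\mathbf 1\{b<aR/z\}.$$
Since $\omega(aR/z)\to0$, there is a constant $z_\eta\ge Rw_\eta$, independent of $\varepsilon$, such that
$$\Psi(z/R)\le(1+\eta)\Psi(z)+\eta\beta z\qquad\text{for }z\ge z_\eta.$$
Take $z=z^*+z_\eta$ and use the ladder with $w=2z/R$. It fits in the cycle by the assumption on $T$. Proposition 1(4) and Lemma 3 give $\mathbb EB\le C_\eta w\le z$. By (3), and since $\Psi$ is nonincreasing,
$$L^{\rm tr}\le\beta z+(1+4\eta)\Psi(z/R)+\mu\bar v\le(1+O(\eta))J+O_\eta(1).$$

*Part (2):* Since $T\ge\varepsilon^{-2}$, the exponential term in Lemma 4 is $O(m(\Phi(v)))$. By monotonicity, $\int_0^{\bar v}m(\Phi(v))\,dv\le(\bar v/\beta)I$. Also $I\ge\beta a/2$. Lemma 4 thus gives $1+L^{\rm op}\asymp I$.

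*Part (3):* Taking $z=a$ in (5) gives $J\le\beta a+\ell(\bar v/\beta)I$. Now apply parts (1) and (2).

*Part (4):* Only the case $v_0=0$ remains. For all $z>0$,
$$m(b)\le\eta z+\eta Q_z(b)+ze^{1/\eta}\,\mathbf 1\{m(b)>\eta z\}.$$
Substituting $b=\Phi(v)$ and integrating over $(0,\beta)$ gives
$$I\le\eta\big(\beta z+\Psi(z)\big)+ze^{1/\eta}\,\omega\big(a/(\eta z)\big).$$
Take $z$ equal to $z^*$ plus a constant depending on $\eta$, large enough that the last term is at most $\eta\beta z$. Then $I\le2\eta J+O_\eta(1)$. By part (2), $L^{\rm op}\le O(\eta)J+O_\eta(1)$. Subtracting this from part (1) completes the proof. ∎
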